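# Facets for 0-1 Mixed Integer Programming: Counting Theorems and the Limits of Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum number of facets of a mixed 0-1 knapsack polytope with $m$ binary and $n$ bounded continuous variables. For large $m$ and all $n\ge 1$, we show that its logarithm lies between $mn/2^{O(\log^* m)}$ and $O(mn\log(2+m/n))$. Thus one constraint in $D$ variables can generate $2^{D^{2-o(1)}}$ facets, whereas a 0-1 polytope has $O(D!)$. We also bound the number of faces of the hull of any bounded mixed 0-1 linear set, independently of the size of the data. For $n\le m$, this shows that polynomially many constraints raise the exponent by at most a polylogarithmic factor. Finally, on our examples with $m=n$, aggregation into few continuous variables and sequential lifting from bounds reach a vanishing fraction of the facets, even if 0-1 variables may be lifted simultaneously. The examples have large coefficients, of polynomial encoding length, and large coefficients are necessary.

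## 1 Introduction

Since the work of Crowder, Johnson and Padberg [5], a standard way to obtain cuts has been to study the convex hull of the solutions of a single row. Marchand and Wolsey [14] did this for rows with one unbounded continuous variable. Richard, de Farias and Nemhauser [18] allowed any number of bounded continuous variables and gave algorithms that lift them one at a time. With an example that has ten variables and 3114 facets, they showed that some facets are lost when the continuous variables are merged into one. Their work raises two basic questions. How much complexity do the continuous variables add, and how much of it can lifting and aggregation recover? In this paper we answer both in terms of the worst-case number of facets.

The closest later work concerns the coefficients of individual facets when the $m$ discrete variables are nonnegative integers. Dash, Günlük and Wolsey [6] proved that the suitably scaled continuous variables have at most $2^m-m$ distinct nonzero coefficients in a facet. Wolsey and Yaman [19] proved that one such coefficient suffices when the capacities are divisible. We are not aware of earlier estimates of the maximum number of facets beyond those discussed in Sect. 2.

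Following [18], let $M=\{1,\dots,m\}$, $N=\{1,\dots,n\}$,
$$S=\Big\{(x,y)\in\{0,1\}^m\times[0,1]^n \;\Big|\; \sum_{j\in M}a_jx_j+\sum_{j\in N}b_jy_j\le d\Big\},$$
and $PS=conv(S)$. We write $D=m+n$. Logarithms are in base 2, and $\log^* m$ is the number of times the logarithm must be applied to $m$ to reach a value at most 1.

**Assumption 1.** We have $m,n\ge1$, and the data are integers with $0<a_j\le d$ for $j\in M$ and $0<b_j\le d$ for $j\in N$.

**Proposition 1** ([18]). *$PS$ is full-dimensional. Every facet $\alpha x+\beta y\le\delta$ other than a nonnegativity constraint has $\alpha\ge0$ and $\beta\ge0$.* □

The second statement holds for every full-dimensional down-closed polytope in the nonnegative orthant.

The *ratios* of an inequality $\alpha x+\beta y\le\delta$ are the distinct positive values of $\beta_j/b_j$. Aggregating the continuous variables into $k$ variables produces inequalities with at most $k$ ratios. The case $k=1$ is the *ratio property* of [18].

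Let $F(m,n)$ be the maximum number of facets of $PS$ under Assumption 1. Our main result is that, for all sufficiently large $m$ and all $n\ge1$,
$$\frac{mn}{2^{O(\log^* m)}}\;\le\;\log F(m,n)\;\le\;O\Big(mn\log\Big(2+\frac mn\Big)\Big),\tag{1}$$
where the constants are absolute. For $n\ge m$ the two sides differ only by a factor $2^{O(\log^*m)}$.

In Sect. 2 we compare (1) with known bounds. In Sect. 3 we prove its upper half (Theorem 2) and an upper bound for arbitrary mixed 0-1 polytopes (Theorem 3). In Sect. 4 we prove its lower half (Theorem 4). In Sect. 5 we count the facets that aggregation and lifting from bounds can produce (Theorem 5). Sect. 6 lists some open questions.

## 2 Related Polytopes

For polytopes with 0-1 vertices, the maximum number of facets is now well understood. Fleiner, Kaibel and Rote [7] proved that it is $O((D-2)!)$ in dimension $D$. Bárány and Pór [1] gave the first superexponential lower bound, and Castillo and Ferroni [4] showed that it is at least $(D-O(\log D))!$. Its logarithm is therefore $\Theta(D\log D)$. By (1), a single mixed constraint with $m=n$ has $2^{D^{2-o(1)}}$ facets in the worst case, far more than any system of constraints in $D$ binary variables.

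The factorial bound survives when the coefficients of the continuous variables are small.

**Proposition 2.** *$PS$ has at most $(D+2)^m\prod_{j\in N}((D+1)b_j+1)$ nonempty faces.*

*Proof.* At a vertex of $PS$, the vector $x$ is binary and every $b_jy_j$ is an integer. Given a nonempty face, take $D+1$ of its vertices, repetitions allowed, that affinely span it. Their average lies in the relative interior of the face, so their sum determines the face. The stated product bounds the number of possible sums. □

Hence polynomially bounded $b_j$ give only $2^{O(D\log D)}$ facets. For general data, less was known. Hildebrand, Oertel and Weismantel [10] showed that a mixed integer hull with one integer variable can have exponentially many facets, and they bounded the number of vertices in terms of the encoding length. A bound that does not depend on the data follows from McMullen's upper bound theorem [15]. With $2^m$ vertices, however, it allows $2^{\Theta(m^2)}$ facets already for $n=2$. We will show that the exponent is at most nearly linear in $m$ for each continuous variable.

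## 3 Upper Bounds

### 3.1 The Mixed 0-1 Knapsack Polytope

We classify facets by their number of ratios. The first claim of the next theorem is the 0-1 counterpart of the bound in [6].

**Theorem 1.** *Disregard the nonnegativity constraints. Then no facet of $PS$ has more than $2^m-m$ ratios, and for $k\ge 0$ the number of facets with exactly $k$ ratios is at most*
$$(k+1)^n\Big(8+\frac{4m}{k+1}\Big)^{m(k+1)}.\tag{2}$$

*Proof.* Let $\alpha x+\beta y\le\delta$ be a facet with ratios $\theta_1>\dots>\theta_k>0$. Let $N_i=\{j\in N\mid \beta_j=\theta_ib_j\}$. By Proposition 1, all other continuous variables have coefficient 0. There are at most $(k+1)^n$ choices for $(N_1,\dots,N_k)$, and we fix one.

Let $B_0=0$, let $B_i=B_{i-1}+\sum_{j\in N_i}b_j$ for $1\le i\le k$, and let $B_{k+1}=\infty$. For $x$ in $X=\{x\in\{0,1\}^m\mid ax\le d\}$, define
$$\eta_i(x)=\min\{d-ax,B_i\}-\min\{d-ax,B_{i-1}\},\qquad i=1,\dots,k.$$
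For fixed $x$, maximizing $\beta y$ is a continuous knapsack problem. Every optimal solution satisfies $\sum_{j\in N_i}b_jy_j=\eta_i(x)$ for all $i$. Call $x$ *tight* if $\alpha x+\theta\eta(x)=\delta$, and consider the system
$$\alpha'x+\theta'\eta(x)=\delta'\qquad\text{for all tight }x\tag{3}$$
in the $m+k+1$ unknowns $(\alpha',\theta',\delta')$. Each solution gives an equation
$$\alpha'x+\sum_{i=1}^k\theta'_i\sum_{j\in N_i}b_jy_j=\delta'$$
that holds on the facet. Since $PS$ is full-dimensional, the solutions of (3) are the multiples of $(\alpha,\theta,\delta)$. So there is a set $U$ of $m+k$ tight points whose equations determine the facet. In particular $m+k\le2^m$.

Partition $X$ into the sets $X_i=\{x\in X\mid B_{i-1}\le d-ax<B_i\}$ for $i=1,\dots,k+1$. Let $t_i=|U\cap X_i|$, and let $\sigma_i$ be the sum of the points of $U\cap X_i$. The slack $\delta-\alpha x-\theta\eta(x)$ is nonnegative on $X_i$ and agrees there with an affine function. Consequently, *any* $t_i$ points of $X_i$ with sum $\sigma_i$ have total slack 0, and so are all tight.

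The pairs $(t_i,\sigma_i)$ therefore determine a set of tight points containing $U$, and hence they determine the facet. There are $\binom{m+2k}{k}\le4^{m(k+1)}$ choices for the $t_i$. For each of them, the arithmetic-geometric mean inequality bounds the number of choices for the $\sigma_i$ by
$$\prod_{i=1}^{k+1}(t_i+1)^m\le\Big(2+\frac m{k+1}\Big)^{m(k+1)}.$$
Multiplying the three counts gives (2). □

This proof uses only that $m\ge1$, that the coefficients are positive and that the polytope is full-dimensional.

**Theorem 2.** $\log F(m,n)=O(mn\log(2+m/n))$.

*Proof.* We sum (2) over $k\le\min\{n,2^m-m\}$. The first factor of (2) is at most $2^{mn}$, and the second increases with $k$. Hence
$$F(m,n)\le D+(n+1)\,2^{mn}\Big(8+\frac{4m}{n+1}\Big)^{m(n+1)}.\qquad\square$$

### 3.2 General Mixed 0-1 Polytopes

With several constraints, the optimal $y$ can be given by exponentially many different affine functions of $x$, and the preceding argument breaks down. We still describe a face by sums of its points, but we now recover the points from the sums by repeated doubling.

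Halving a path in this way is the idea behind Gusfield's bound for parametric shortest paths [9]. Versions with more parameters are due to Gajjar and Radhakrishnan [8] and to Chillara, Gajjar and Raja (see the account in [17]). Jansen and Rohwedder [11] use a similar recursion on right-hand sides. We count cells of the parameter space round by round, as Mulmuley [16] does.

**Lemma 1.** *As $\beta$ ranges over $\mathbb R^n$, the values at $\beta$ of $W\ge1$ given linear functions occur in at most $W^{2n}$ different weak orders.*

*Proof.* Let $f(H,n)$ be the maximum number of sign patterns in $\{-,0,+\}^H$ of $H$ affine functions on $\mathbb R^n$. Adding one hyperplane gives $f(H,n)\le f(H-1,n)+2f(H-1,n-1)$, and $f(0,n)=f(H,0)=1$. By induction, $f(H,n)\le(2H+1)^n$. Apply this to the $W(W-1)/2$ differences of the given functions. □

The next theorem allows bounded integer variables at no extra cost.

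**Theorem 3.** *Let $m,n,\Delta\ge1$, let $V\subseteq\{0,\dots,\Delta\}^m\times\mathbb R^n$ consist of $\nu$ points, and let $p=\lceil\log(2+m/n)\rceil$. Then $conv(V)$ has at most*
$$\nu^{2n}\,(2^p\Delta+1)^{(4p+1)mn}$$
*nonempty faces.*

*Proof.* For $j\ge1$ and $\sigma\in\{0,\dots,j\Delta\}^m$, a *$(j,\sigma)$-list* is a sequence of $j$ points of $V$, repetitions allowed, whose $x$-parts add up to $\sigma$. Given $\beta\in\mathbb R^n$, the value of a list is the inner product of $\beta$ with the sum of its $y$-parts. Let $O_\beta(j,\sigma)$ be the set of $(j,\sigma)$-lists of maximum value. Call the family $(O_\beta(j,\sigma))_\sigma$ the *$j$-type* of $\beta$, and let $T(j)$ be the number of $j$-types. Lemma 1 gives $T(1)\le\nu^{2n}$.

We claim that
$$T(2j)\le T(j)\,(j\Delta+1)^{4mn}.\tag{4}$$
Fix a $j$-type. For each $\sigma$ that admits a list, choose one list that is optimal for this type, and let $c_\sigma(\beta)$ be its value. The function $c_\sigma$ is linear, and it equals the optimal value for every $\beta$ of the fixed type.

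For such a $\beta$, a $(2j,\sigma)$-list is optimal if and only if two conditions hold:

1. Its two halves are optimal for their own sums $\sigma'$ and $\sigma''$.
2. The pair $(\sigma',\sigma'')$ maximizes $c_{\sigma'}(\beta)+c_{\sigma''}(\beta)$ among the pairs with sum $\sigma$.

So the $2j$-type of $\beta$ is determined by its $j$-type and by the weak order of at most $(j\Delta+1)^{2m}$ linear functions $c_{\sigma'}+c_{\sigma''}$. Lemma 1 gives (4). For $J=2^p$, it follows that $T(J)\le\nu^{2n}(J\Delta+1)^{4pmn}$.

Now let $G$ be a nonempty face, defined by the valid inequality $\alpha x+\beta y\le\delta$. Since $nJ\ge m+n+1$, there is a sequence of $nJ$ points of $V\cap G$ that affinely spans $G$. Cut it into $n$ lists of length $J$, and let $\sigma_1,\dots,\sigma_n$ be the sums of their $x$-parts.

Every $(J,\sigma_i)$-list has value at most $J\delta-\alpha\sigma_i$, with equality exactly when all of its points lie in $G$. The lists just chosen attain equality. Hence the points that occur in $O_\beta(J,\sigma_1),\dots,O_\beta(J,\sigma_n)$ lie in $G$ and affinely span it. Thus $G$ is determined by the $J$-type of $\beta$ and by $\sigma_1,\dots,\sigma_n$, which leaves at most $T(J)(J\Delta+1)^{mn}$ possibilities. □

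**Corollary 1.** *Let $P$ be the convex hull of a bounded subset of $\{0,1\}^m\times\mathbb R^n$ defined by $r$ linear inequalities, bounds on $y$ included. The logarithm of the number of faces of $P$ is*
$$O\big(mn\log^2(2+m/n)+n^2\log r\big).$$

*Proof.* For each binary $x$, the feasible $y$ form a polytope with at most $r^n$ vertices. Apply Theorem 3 with $\Delta=1$ and $\nu\le2^mr^n$. □

If $n\le m$ and $r$ is polynomial in $m$, this is $O(mn\log^2m)$. For fixed $n$, it replaces the exponent $m^2$ of the upper bound theorem by $m\log^2m$. By [4], this is within a factor $O(\log m)$ of what 0-1 polytopes achieve.

## 4 Knapsack Polytopes with Many Facets

We first describe the idea. Let $u$ be the total load of the continuous variables, and let $v$ be the 0-1 part of an inequality. The coefficients of the continuous variables are the slopes of a convex piecewise linear function, and the inequality is valid if this function lies above all feasible pairs $(u,v)$. We place these pairs on short concave arcs along a parabola. Every second piece of the function can then be rolled along its own arc, independently of the other arcs.

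Two difficulties remain. The arcs must be generated with few variables, and the inequalities must define facets in the space of all variables, including the auxiliary ones. Convex curves were encoded in 0-1 variables earlier by Carstensen [3] and by Kortenkamp et al. [12].

### 4.1 Squaring with Linear Equations

For row $l$ of an integer matrix, let $\lambda_l$ be the least positive integer such that all entries of the row are less than $2^{\lambda_l}$ in absolute value. The *size* of the matrix is its number of columns plus $\sum_l\lambda_l$. The size of a system of equations is the size of its matrix. An *$s$-bit number* is an expression $\sum_{i<s}2^ix_i$ in 0-1 variables.

The next lemma iterates the Chinese remainder theorem, a device that is familiar from the complexity of multiplication [13].

**Lemma 2.** *For every $s\ge2$ there is a system of integer linear equations in 0-1 variables, of size $s\,2^{O(\log^*s)}$, that contains an $s$-bit number $t$ and a $2s$-bit number $t'$ and has the following property. Values of $t$ and $t'$ extend to a solution if and only if $t'=t^2$.*

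*Proof.* For $s$ below a fixed constant, use one indicator variable for each value of $t$.

For larger $s$, let $s'=\lceil\log s\rceil+3$ and $\kappa=\lceil2s/(s'-1)\rceil$, so that $\kappa s'\le3s$. By the prime number theorem, there are distinct primes $p_1,\dots,p_\kappa$ between $2^{s'-1}$ and $2^{s'}$. Their product $Q$ satisfies $2^{2s}<Q<2^{3s}$. Let $\omega_i\in[0,Q)$ be the integer congruent to 1 modulo $p_i$ and to 0 modulo the other primes.

Introduce $s'$-bit numbers $r_i$ and $2s'$-bit numbers $r_i'$, and impose $r_i'=r_i^2$ recursively. With two further $3s'$-bit numbers $\mu$ and $\mu'$, impose
$$\sum_{i=1}^\kappa\omega_ir_i=t+Q\mu,\qquad\sum_{i=1}^\kappa\omega_ir_i'=t'+Q\mu'.$$
In any solution, $t'\equiv r_i^2\equiv t^2$ modulo every $p_i$. Both $t'$ and $t^2$ lie in $[0,Q)$, so they are equal. Conversely, if $t'=t^2$, take $r_i=t\bmod p_i$. The equations then give nonnegative integers $\mu,\mu'<\kappa2^{2s'}\le2^{3s'}$.

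The size $\phi(s)$ satisfies $\phi(s)\le\kappa\,\phi(s')+O(s)$, and therefore $\phi(s)/s\le3\phi(s')/s'+O(1)$. The recursion has depth $O(\log^*s)$. □

Fix $s\ge2$, let $L=2^s$, and define
$$\Pi=\{(u,v)\mid u=2iL+t,\ \ v=u^2+2t(L-t),\ \ i,t\in\{0,\dots,L-1\}\}.$$
Write $i$ and $t$ as $s$-bit numbers and $u$ as a $(2s+1)$-bit number. Impose $u=2iL+t$, and apply Lemma 2 to $u$ and to $t$. Since $v=u^2+2Lt-2t^2$, we obtain a system $Ex=c$ and integer row vectors $\mathbf u,\mathbf v$ such that
$$\Pi=\{(\mathbf ux,\mathbf vx)\mid x\text{ binary},\ Ex=c\}.$$
Let $\Gamma$ be the matrix formed by the rows of $E$ together with $\mathbf u$ and $\mathbf v$. Its size is $s\,2^{O(\log^*s)}$.

### 4.2 The Polytope

For every row $l$ of $\Gamma$ and every $0\le i<\lambda_l$, append to $\Gamma$ two copies of the column $2^ie_l$ and two copies of $-2^ie_l$, where $e_l$ is a unit vector. Call the result $\hat\Gamma$, with parts $\hat E,\hat{\mathbf u},\hat{\mathbf v}$. Its number of columns is at most four times the size of $\Gamma$.

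**Lemma 3.** *The kernel of $\hat\Gamma$ is spanned by the 0-1 vectors that it contains. Every coordinate equals 1 in one of these vectors.*

*Proof.* Let $\varphi$ be a linear function that vanishes on these vectors. We regard it as assigning a number to each column. It suffices to show that $\varphi$ lies in the row space of $\hat\Gamma$.

A copy of $2^ie_l$ and a copy of $-2^ie_l$ add up to zero. So do the two copies of $2^ie_l$ and a copy of $-2^{i+1}e_l$, when $i+1<\lambda_l$. Hence there are numbers $\pi_l$ such that $\varphi$ assigns $\pm2^i\pi_l$ to each appended column $\pm2^ie_l$.

An original column $\gamma$ is cancelled by the set of appended columns given by the binary expansions of its entries. So $\varphi$ assigns $\pi\gamma$ to it, and $\varphi=\pi\hat\Gamma$. Every column occurs in one of the zero sums used above. □

Fix integers $1\le q\le L$ and $g\ge1$. We use $n'=qg+q-1$ continuous variables $y_j\in[0,1]$. Of these, $qg$ are *small*, with $b_j=L$, and $q-1$ are *large*, with $b_j=gL$.

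The 0-1 variables are $z_0,z_1,z_2$ and two vectors $\xi^1=(x^1,w^1)$ and $\xi^2=(x^2,w^2)$. Here $x^1,x^2$ correspond to the original columns of $\hat\Gamma$, and $w^1,w^2$ to the appended columns. The constraints are
$$z_0+z_1+z_2=1,\qquad x^k\le(z_0+z_k)\mathbf 1,\qquad w^k\le z_k\mathbf 1\qquad(k=1,2),\tag{5}$$
$$\hat\Gamma\xi^1=\hat\Gamma\xi^2,\qquad\hat E\xi^1=z_0c,\tag{6}$$
$$\sum_jb_jy_j=g\,\hat{\mathbf u}\xi^1.\tag{7}$$
We turn each inequality of (5) into an equation with a 0-1 slack variable. The total number of 0-1 variables is $s\,2^{O(\log^*s)}$, independently of $q$ and $g$.

Let $G$ be the convex hull of the solutions, and write $u=\hat{\mathbf u}\xi^1$ and $v=\hat{\mathbf v}\xi^1$. There are three kinds of solutions.

- If $z_0=1$, then $w^1=w^2=0$. The possible triples $(u,v,y)$ are exactly those with $(u,v)\in\Pi$, $y\in[0,1]^{n'}$ and $\sum_jb_jy_j=gu$.
- If $z_1=1$, then $\xi^2=0$, $y=0$, and $\xi^1$ is any 0-1 vector in the kernel of $\hat\Gamma$.
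- If $z_2=1$, then $\xi^1=0$, $y=0$, and $\xi^2$ is any 0-1 vector in the kernel of $\hat\Gamma$.

Solutions of the last two kinds have $u=v=0$. They will lie on all of our faces and supply the dimensions that belong to the auxiliary variables.

### 4.3 Counting the Facets

**Lemma 4.** *$G$ has at least $(L-1)^q(q!)^g$ facets.*

*Proof.* Choose $t_0,\dots,t_{q-1}\in\{0,\dots,L-2\}$. Partition the small variables into classes $N_0,N_2,\dots,N_{2q-2}$ of $g$ variables each. Let $N_1,N_3,\dots,N_{2q-3}$ be the singletons formed by the large variables, in a fixed order. There are $(qg)!/(g!)^q\ge(q!)^g$ such partitions. Put
$$\eta_l=\frac1g\sum_{j\in N_l}b_jy_j.$$
Then $0\le\eta_l\le L$, and (7) reads $\sum_l\eta_l=u$.

For $0\le i<q$, define
$$\varepsilon_{2i}=t_i(t_i+1),\qquad\varepsilon_{2i+1}=(L-t_i)(L-t_i-1).$$
Let $h$ be the piecewise linear function on $[0,(2q-1)L]$ that interpolates the values $h(lL)=(lL)^2+\varepsilon_l$. Its slope on $[lL,(l+1)L]$ is
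$$\theta_l=(2l+1)L+(\varepsilon_{l+1}-\varepsilon_l)/L.$$
Since $0\le\varepsilon_l<L^2$, we have $2lL<\theta_l<(2l+2)L$. So the slopes increase. We will show that
$$v\le h(0)\,z_0+\sum_{l=0}^{2q-2}\theta_l\eta_l\tag{8}$$
defines a facet of $G$.

*Validity.* If $z_0=0$, both sides of (8) are zero. If $z_0=1$, then $(u,v)\in\Pi$ and $u\le(2q-1)L$, so $u=2iL+t$ with $i<q$ and $0\le t<L$. Because the slopes increase, the right-hand side of (8) is at least $h(u)$. It equals $h(u)$ when the classes are filled in the order $N_0,N_1,\dots$. Moreover,
$$h(u)=u^2+t(L-t)+t_i(t_i+1)+(L-2t_i-1)t,$$
and therefore
$$h(u)-v=(t-t_i)(t-t_i-1)\ge0.\tag{9}$$
So (8) is valid. As $L\ge4$, some $t$ makes (9) strict, and the face defined by (8) is proper.

*Dimension.* For each $i<q$ and $t\in\{t_i,t_i+1\}$, we obtain tight solutions with $z_0=1$ as follows. Fill the classes before $N_{2i}$, leave the later classes empty, and distribute the load $\eta_{2i}=t$ over $N_{2i}$ in any way.

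Since $0<t_i+1<L$, differences of the $y$-parts of these solutions span all directions within $N_{2i}$ that keep the load fixed. Comparing $t_i$ with $t_i+1$ gives the remaining direction within $N_{2i}$. Comparing $i$ with $i+1$ then gives the direction of the variable in $N_{2i+1}$. Hence the $y$-parts affinely span $\mathbb R^{n'}$.

Let $\mathcal A\supseteq G$ be the affine space of real solutions of (5)–(7), written as equations. Let $\mathcal T$ be the affine hull of the face. Consider the linear map $\Psi=(z_0,z_1,v,y)$ into $\mathbb R^{n'+3}$, and let $\mathcal K$ be the space of directions of $\mathcal A$ on which $\Psi$ vanishes. Then
$$\dim\mathcal A\le\dim\mathcal K+n'+3.$$

A direction in $\mathcal K$ has $z=0$, $y=0$ and $v=0$. By (6) and (7), both $\xi^1$ and $\xi^2$ lie in the kernel of $\hat\Gamma$, and they determine the slack components. By Lemma 3, $\mathcal K$ is spanned by differences of solutions with $z_1=1$ and differences of solutions with $z_2=1$. All of these solutions are tight, so $\mathcal K$ consists of directions of $\mathcal T$.

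The image $\Psi(\mathcal T)$ contains points $(1,0,v,y)$ whose $y$-parts affinely span $\mathbb R^{n'}$. It also contains $(0,1,0,0)$ and $(0,0,0,0)$. Its dimension is thus at least $n'+2$, and
$$\dim\mathcal T\ge\dim\mathcal K+n'+2\ge\dim\mathcal A-1\ge\dim G-1.$$
The face is therefore a facet.

*Distinctness.* By (9), the values of $u$ at tight solutions with $z_0=1$ determine every $t_i$. The continuous variables that are positive in some tight solution with $u=2iL+t_i+1$ are exactly those of $N_0\cup\dots\cup N_{2i}$. So the facet also determines the partition. □

*Example 1.* Let $L=4$, $q=2$ and $g=1$, so that (7) reads $4y_1+4y_2+4y_3=u$. The feasible pairs of $\Pi$ form two concave arcs,
$$(0,0),(1,7),(2,12),(3,15)\qquad\text{and}\qquad(8,64),(9,87),(10,108),(11,127).$$
For $t_0=1$ and $t_1=0$, we have $h(0)=2$ and the slopes are $5$, $21/2$ and $23$. Inequality (8) is
$$v\le2z_0+20y_1+42y_2+92y_3.$$
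Any of the three edges of the first arc can be combined with any of the three edges of the second. □

It remains to merge the equations into one row. We use the classical method of weighting them by powers of a large number; see Bradley [2].

**Theorem 4.** *There is a constant $C$ with the following property. For all $s\ge2$, $n\ge1$ and $m\ge s\,2^{C\log^*s}$, some polytope $PS$ satisfying Assumption 1 has at least $(2^s/3)^{n/3}$ facets. Its data have encoding length polynomial in $m+n$. In particular, $\log F(m,n)\ge mn/2^{O(\log^*m)}$ for all sufficiently large $m$ and all $n\ge1$.*

*Proof.* Let $q=\min\{L,\lceil n/2\rceil\}$ and $g=\lfloor(n+1)/q\rfloor-1$. Then $g\ge1$ and $n'\le n$. If $q=\lceil n/2\rceil$, Lemma 4 gives at least $(L-1)^{n/2}$ facets of $G$. If $q=L$, it gives at least $(L!)^g\ge(L/3)^{qg}$, and $n<q(g+2)\le3qg$. In both cases $G$ has at least $(L/3)^{n/3}$ facets.

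Let $f_0=\sum_jb_jy_j-g\,\hat{\mathbf u}\xi^1$. Write the equations (5) and (6) as $f_1=\dots=f_R=0$, where $f_1,\dots,f_R$ are integer affine functions of the 0-1 variables. Let $K$ be an integer that exceeds $|f_0|,\dots,|f_R|$ everywhere on the unit cube, and put
$$f=\sum_{l=0}^RK^lf_l.$$
At a mixed 0-1 point of the cube, $f=0$ if and only if all $f_l$ vanish. Indeed, suppose $l\ge1$ is the largest index with $f_l\ne0$. Then $|K^lf_l|\ge K^l$, while the lower terms have total absolute value less than $K+\sum_{1\le i<l}(K-1)K^i=K^l$.

Every 0-1 variable occurs in some $f_l$ with $l\ge1$. Its coefficient in $f$ is thus a nonconstant integer polynomial in $K$. We can choose $K$, of polynomial encoding length, so that all these coefficients exceed every $b_j$ in absolute value.

Complement the 0-1 variables with negative coefficients. Then $f\le0$ becomes a knapsack constraint $ax+by\le d$ with positive coefficients. The face of its hull on which it holds at equality is a copy of $G$.

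By Lemma 3 and the description of the three kinds of solutions, every 0-1 variable, slacks included, takes both values on $G$. Hence $a_j\le d$ for all $j$, and then also $b_j\le d$. So Assumption 1 holds.

To reach exactly $m$ and $n$ variables, add variables with coefficient 1. Setting them to zero shows that a copy of $G$ is still a face. A polytope has at least as many facets as any of its faces, which proves the first claim. For the last claim, take $s=\lfloor m/2^{C\log^*m}\rfloor$. □

Theorems 2 and 4 give (1). By Corollary 1, when $n\le m$ a single knapsack row is extremal among bounded mixed 0-1 sets with polynomially many constraints, up to a polylogarithmic factor in the exponent.

## 5 The Reach of Lifting and Aggregation

We now compare these numbers with what the known constructions can produce. A *restriction* of $PS$ is obtained by fixing some variables, possibly none, at 0 or 1. We view it in the space of the free variables. As in [18], we work with full-dimensional restrictions.

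**Definition 1.** A facet of $PS$ is *$k$-lifted* if it can be obtained as follows, through full-dimensional restrictions.

1. Start from any facet with at most $k$ ratios of some restriction.
2. Release the fixed variables block by block. At each step, pass to any facet of the new restriction that reduces to the current inequality when the block is fixed again.

A block is either an arbitrary set of 0-1 variables, or a set of continuous variables that all receive the same value of $\beta_j/b_j$.

Sequential lifting from bounds of any facet of a pure 0-1 restriction, in any order, gives 0-lifted facets. This includes the scheme of [18]. All facets with the ratio property are 1-lifted, including those derived from the polyhedron of [14]. The definition also allows simultaneous lifting of 0-1 variables in the sense of Zemel [20], and lifting of aggregated continuous variables.

**Theorem 5.** *For $0\le k\le n$, the polytope $PS$ has at most $2^{O((D+km)\log D)}$ facets that are $k$-lifted.*

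*Proof.* There are at most $3^DD^D$ ways to choose the first restriction and the sequence of blocks. By Theorem 1 and the remark that follows it, there are $2^{O((D+km)\log D)}$ choices for the first facet. This also covers a restriction without 0-1 variables, which has at most $2n+1$ facets.

Consider a step that releases a block $\zeta$ of variables fixed at $\bar\zeta$. It adds a term $\gamma(\zeta-\bar\zeta)$ to the left-hand side of the current inequality. Let $Z$ be the convex set of permitted vectors $\gamma$ for which the result is valid.

A facet corresponds to an extreme point of $Z$. Indeed, if its $\gamma$ is the midpoint of two points of $Z$, both give inequalities that are tight on the facet. These are multiples of the facet inequality with the same nonzero old coefficients, so they coincide with it.

For a block of continuous variables, $Z$ lies on a line and has at most two extreme points. For a block of $\ell$ binary variables, $Z$ is defined by inequalities $\gamma(\zeta-\bar\zeta)\le c(\zeta)$, one for each feasible binary $\zeta$. An extreme point is the unique maximizer over $Z$ of the sum of $\ell$ linearly independent rows that are tight at it. This sum has at most $(\ell+1)^\ell$ possible values.

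All steps together therefore contribute at most $2^n(m+1)^m$ choices. □

**Corollary 2.** *For $m=n\to\infty$, there are polytopes $PS$ with $2^{m^{2-o(1)}}$ facets for which the following hold.*

1. *For every fixed $k$, only $2^{O(m\log m)}$ facets are $k$-lifted.*
2. *For $k\le m/\log^2m$, the $k$-lifted facets form a fraction at most $2^{-m^{2-o(1)}}$ of all facets.*

*In particular, almost all of their facets have more than $m/\log^2m$ ratios.*

*Proof.* Take the polytopes of Theorem 4. They have at least $2^{m^2/2^{O(\log^*m)}}$ facets. Theorem 5 gives the first statement, and it bounds the number of $k$-lifted facets in the second by $2^{O(m^2/\log m)}$. The second statement follows because $2^{O(\log^*m)}=o(\log m)$. Finally, every facet with at most $k$ ratios is $k$-lifted. □

## 6 Concluding Remarks and Further Research

We showed that, in the worst case, each bounded continuous variable in a knapsack row accounts for a factor $2^{m^{1+o(1)}}$ in the number of facets. For $n\le m$, polynomially many rows do not change this rate. Aggregation into few variables and sequential lifting from bounds offer far too few choices to keep up with it. A method that generates all facets must do something outside Definition 1, for instance choose several different continuous coefficients in one step.

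These results count facets and say nothing about their strength. By Proposition 2, they also require large coefficients. They do not conflict with the practical use of lifted inequalities.

Several questions remain open. A version of Lemma 2 with linear size would give $\log F(m,n)=\Theta(mn)$ for $n\ge m$. We do not know whether $\log F(m,n)=\Theta(m(n+\log m))$ for all $n$. We also do not know whether the squared logarithm in Corollary 1 is needed, even for two continuous variables.
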